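# A Short Proof of the NegGrad Test Error Theorems for SGD and SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the test error theorems of Tang & Khanna (2025) for NegGrad unlearning in a two-layer ReLU CNN. A reflection identity reduces the error lower bound to a linear classifier, and one scalar potential per optimizer controls training. No earlier result on training dynamics is used. For SGD we obtain two-sided bounds at every signal strength and raise the harmful-overfitting constants from 0.1 and 0.05 to 0.2. With full-batch pretraining, the SGD theorem needs only the original assumption. Mini-batch pretraining and sharpness-aware minimization (SAM) need further conditions, which we state explicitly.

## 1 Introduction

Retraining a network whenever some of its data must be removed is expensive. NegGrad (Kurmanji et al., 2023) instead continues from the trained model, descending on the retained samples and ascending on those to be forgotten. Both sets carry the same class signal, so the two updates compete. Does the model still generalize, and does the answer depend on the optimizer?

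Tang & Khanna (2025) address this in their Theorems 3.2 and 3.3. Under SGD, the test error is small when the signal norm is well above $d^{1/4}n^{-1/4}P\sigma_p$, and at least a constant when it is well below. Under SAM (Foret et al., 2021), it is small in both regimes. Their proof imports coefficient estimates from the long analyses of Kou et al. (2023) and Chen et al. (2023), which concern ordinary training, and applies them at the end of unlearning. We follow the weights from initialization through both stages. Our contributions are:

**Errors from weights.** One short lemma gives both test error bounds. It replaces the shifted Gaussian, the total variation estimate, Lipschitz concentration, and the splitting of the test error into retain and forget parts.

**One induction for SGD.** The exponential of each sample's average noise coefficient grows linearly in its number of visits. This replaces loss-ratio balancing, coefficient-ratio invariants and the two-stage convergence analysis.

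**One rule for SAM.** The perturbation switches off whichever filters an update would push toward a noise patch. This argument is the same for descent and ascent.

The original statements leave the training times and the pretraining algorithm open. Sec. 2 fixes these, and App. B lists where our hypotheses exceed the printed ones.

## 2 Preliminaries

### 2.1 Data and Model

A sample has a uniform label $y\in\{\pm1\}$, one patch $y\varphi\in\mathbb R^d$, and $P-1\ge1$ patches equal to an independent $\xi\sim\mathcal N(0,\sigma_p^2I)$. With ReLU $\sigma$ and $\sigma'(0)=1$, the network is

$$f(W,x)=\psi(y\varphi)+(P-1)\psi(\xi),\qquad \psi(u)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\sigma(\langle w_{j,r},u\rangle).$$

The initial filters $w^0_{j,r}$ have independent $\mathcal N(0,\sigma_0^2)$ entries. For a subset $I$ of the $n$ independent training samples, $\mathcal L(W,I)$ is the mean of $\log(1+e^{-M_i})$, where $M_i=y_if(W,x_i)$. The test error is $\mathcal L^{\rm test}(W)=\mathbb P(yf(W,x)\le0)$. For learning rate $\eta$ and batch size $B$, put

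$$s=(P-1)\sigma_p,\qquad \rho=\frac{\|\varphi\|^2}{s^2d},\qquad \Lambda=n\rho^2d=\frac{n\|\varphi\|^4}{s^4d},\qquad h=\frac{\eta s^2d}{Bm}.$$

We write $\Phi$ for the standard normal distribution function.

### 2.2 Pretraining and Unlearning

**Pretraining** runs for $T_1$ epochs, each on a fresh uniformly random partition into batches of size $B$. *Full-batch pretraining* takes the same number $nT_1/B$ of steps, each on the whole training set.

**NegGrad** splits the training set arbitrarily into a retain set $\mathcal R$ and a forget set $\mathcal F$, with $\beta=|\mathcal R|/n$. It runs for $T_2\le T_1$ epochs, each a pass over $\mathcal R$. A step takes $B$ samples $I^{\mathcal R}$ from $\mathcal R$ and the next $B\le|\mathcal F|$ samples $I^{\mathcal F}$ of a cycle through $\mathcal F$. Its loss is

$$\alpha\mathcal L(W,I^{\mathcal R})-(1-\alpha)\mathcal L(W,I^{\mathcal F}).$$

By training loss we mean $\mathcal L(W,\mathcal R)$, which bounds the NegGrad objective from above. We measure the amount of ascent by

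$$\nu=\sqrt{1-\alpha}\;hT_2 .$$

**SGD** evaluates the gradient $\nabla$ of the batch loss at $W$. **SAM** evaluates it at $W+\tau\nabla/\|\nabla\|_F$, or at $W$ if $\nabla=0$. Both stages use the same optimizer.

### 2.3 Assumptions

**Assumption 2.1.** For $\delta\le1/2$, $T^*\ge3$ and a sufficiently large $C$:

1. $d\ge C\max\{n\|\varphi\|^2s^{-2}\log T^*,\ n^2\log(nm/\delta)\log^2T^*\}$.
2. $n\ge C\log(m/\delta)$ and $m\ge C\log(n/\delta)$.
3. $\|\varphi\|^2\ge Cs^2\log(n/\delta)$.
4. $0<\sigma_0\le\sqrt n/(Csd)$.
5. $\eta\le n/(Cs^2d)$.
6. $1>\alpha\ge\beta>1/2$.

This is Assumption D.1 of Tang & Khanna, with two unused inequalities dropped and with $s$ in place of $\sigma_p$. Their proofs also insert this factor of $P$, and for fixed $P$ it only changes $C$. Items 1–5 originate in a full-batch analysis, and we supplement them as follows.

**Assumption 2.2** (Mini-batch conditions). $B\ge2$, and:

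- (a) For SGD, $\eta\le\sigma_0Bm/(Cns\sqrt{\log(n/\delta)})$.
- (b) For SAM, $h\le1/C$ and $d\ge Cm^2B\max\{\|\varphi\|^2s^{-2},\,B\log(n/\delta)\}$.

The last inequality follows from item 1 whenever $m^2B\le n$.

## 3 Test Errors under NegGrad

We first bound the test error of arbitrary weights.

**Lemma 3.1** (Errors from weights). *Let $v=\frac1m\sum_{j,r}jw_{j,r}$, $\gamma=\min_{j,r}\langle w_{j,r},j\varphi\rangle$ and $\omega=\max_{j,r}\|w_{j,r}\|$. Then*

$$\mathcal L^{\rm test}(W)\ge\frac12\Phi\Big(-\frac{\langle v,\varphi\rangle}{s\|v\|}\Big)\ \text{ if }v\ne0,\qquad \mathcal L^{\rm test}(W)\le2\exp\Big(-\frac{\gamma^2}{2s^2\omega^2}\Big)\ \text{ if }\gamma>0 .$$

The proof is in App. C.1. It remains to estimate $v,\gamma,\omega$ for the unlearned weights $W$.

**Theorem 3.2** (SGD). *There is an absolute constant $c\in(0,1)$ with the following property. Let $K\ge1$, and let Assumption 2.1 hold with $C$ large in terms of $K$. Either pretrain with full batches or impose Assumption 2.2(a). Let $100\le H:=hT_1\le T^*$. Then, with probability at least $1-\delta$:*

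1. *If $T_2\le cT_1$ or $\nu\le K$, then $\mathcal L(W,\mathcal R)\le18/H$ and $\mathcal L^{\rm test}(W)\ge\frac12\Phi(-\sqrt\Lambda/c)$.*
2. *If $T_2\le cT_1$ or $\nu\le c$, then $\mathcal L^{\rm test}(W)\le2e^{-c\Lambda}$.*

**Theorem 3.3** (SAM). *Let $K\ge30$, and let Assumptions 2.1 and 2.2(b) hold with $C$ large in terms of $K$. Let $\tau$ be within a factor $K$ of $m\sqrt B/(s\sqrt d)$, and let $30\le H':=n\rho hT_1\le K$. If $\alpha\le1-1/K$ or $\nu\le K$, then with probability at least $1-\delta$,*

$$\mathcal L(W,\mathcal R)\le\frac{11}{H'},\qquad \mathcal L^{\rm test}(W)\le2\exp\Big(-\frac{\|\varphi\|^2}{18H'^2s^2}\Big).$$

The proofs are in App. C.2 and C.3. Since $\nu\le\sqrt{1-\beta}\,hT_1$, the conditions on $\nu$ hold automatically as $\beta\to1$. We now recover the original form of the statements.

**Corollary 3.3.1** (Benign and harmful overfitting). *Let $0<\epsilon<1$. In the settings of the two theorems, the following hold with probability at least $1-\delta$.*

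**SGD.** *Take $H\ge100/\epsilon$. Suppose that $T_2\le cT_1$, or that $1-\beta\le(c/H)^2$. Then, with absolute $C$ and $C_3$, and with $C_1=C_1(\epsilon)$:*

- *The training loss is at most $\epsilon$.*
- *If $\|\varphi\|\le C_3d^{1/4}n^{-1/4}P\sigma_p$, the test error is at least $0.2$.*
- *If $\|\varphi\|\ge C_1d^{1/4}n^{-1/4}P\sigma_p$, the test error is at most $\epsilon$.*

*If $C$ is large in terms of $H$, the first two conclusions hold for every $\beta>1/2$ and every $T_2\le T_1$.*

**SAM.** *Take $\tau=\Theta(m\sqrt B/(P\sigma_p\sqrt d))$, $T_1=\lceil30/(\epsilon n\rho h)\rceil$, and $C$ large in terms of $\epsilon$. Suppose that $T_2\le1/h$, or that $1-\beta\le(hT_1)^{-2}$. Then the training loss and the test error are at most $\epsilon$ in both signal regimes. If $C$ is also large in terms of $\alpha$, this holds for every $\beta>1/2$ and every $T_2\le T_1$.*

The proof is in App. C.4. Some dependence of the constants on $\epsilon$ is unavoidable: by Lemma 3.1, no weights have test error below $\frac12\Phi(-\|\varphi\|/s)$.

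## 4 Conclusion

Both theorems come from identifying a quantity that grows linearly in time. For SGD it is the exponential of a noise coefficient. SAM holds the noise coefficients near zero, so the exponential of the signal coefficient grows instead. In both cases, $\alpha\ge\beta$ limits how much of this growth the ascent can undo.

## References

- Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526, 2022.
- Z. Chen, J. Zhang, Y. Kou, X. Chen, C.-J. Hsieh, Q. Gu. Why does sharpness-aware minimization generalize better than SGD? arXiv:2310.07269, 2023.
- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
- K. Karhadkar, E. George, M. Murray, G. Montúfar, D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903, 2024.
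- Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. arXiv:2303.04145, 2023.
- M. Kurmanji, P. Triantafillou, J. Hayes, E. Triantafillou. Towards unbounded machine unlearning. NeurIPS, 2023.
- X. Meng, D. Zou, Y. Cao. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. arXiv:2310.01975, 2023.
- H. Tang, R. Khanna. Sharpness-aware machine unlearning. arXiv:2506.13715, 2025.

## A Related Works

### A.1 Benign Overfitting

The signal-noise decomposition is due to Cao et al. (2022). From Kou et al. (2023) we take the idea that initially active filters stay active. They also pair $\xi$ with $-\xi$ in their lower bound, together with a shift and a total variation estimate. Karhadkar et al. (2024) prove two-sided bounds for leaky ReLU networks by imitating the linear case, where fitting the data forces a large noise component. Our lower bound follows that idea. Our exponential potentials are a simple form of the virtual sequence comparison of Meng et al. (2023).

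### A.2 SAM and Unlearning

Chen et al. (2023) discovered that SAM deactivates noise, and they use batches containing both labels to grow the signal. They finish training with SGD, whereas we run SAM throughout. Tang & Khanna (2025) observed that the perturbation changes sign on forget samples, leaving same-class filters active. Ascent lowers the noise activations of those filters, and we show that SAM deactivates the filters whose activations it raises, provided $\alpha\le1-1/K$.

## B Limitations

**Additional hypotheses.** Assumption 2.2 is absent from the printed Assumption D.1. We do not prove the SAM theorem, or the SGD theorem with mini-batch pretraining, without it. The original proof relies on Chen et al. (2023), whose Condition 3.1 likewise ties $\eta$ to $B$ and $\sigma_0$, and $d$ to $Bm$. Their setting gives $B\ge2$ and $h\le1/C$, but does not imply our other two inequalities. Remark C.1 shows what holds without Assumption 2.2 if the pretrained model is taken as given.

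**Ranges.** For $\beta$ away from 1, our SGD upper bound does not cover all $T_2<T_1$. The original proof also reaches a small error only as $\beta\to1$. For SAM, $C$ depends on $\epsilon$, and also on $\alpha$ in the last sentence of the corollary.

**Scope.** Like the original theorems, ours concern retained performance and do not certify forgetting.

## C Detailed Formulations and Proofs

Throughout, $o(1)$ denotes a quantity bounded in absolute value by a function of $(C,K)$ that tends to zero as $C\to\infty$. It is uniform in time and in all indices. Constants in $O$ and $\Omega$ are absolute, and those in $O_K$ may depend on $K$.

**Normalization.** Replace $\varphi$ by $\varphi/(s\sqrt d)$ and $\xi$ by $\xi/(\sigma_p\sqrt d)$. Multiply $W,\sigma_0,\tau$ by $s\sqrt d$ and $\eta$ by $s^2d$. By homogeneity of ReLU, this reduces us to $P=2$ and $s^2d=1$ without changing $\rho,\Lambda,h$ or the assumptions. Thus $\|\varphi\|^2=\rho$ and $\xi\sim\mathcal N(0,I/d)$.

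Let $\theta$ be a large absolute multiple of $\sqrt{\log(n/\delta)/d}$. Items 1 and 3 give

$$n\theta\log T^*=o(1),\qquad n\rho\log T^*=o(1),\qquad \theta=o(\sqrt\rho).\tag{1}$$

**Randomness.** With probability at least $1-\delta$, the following all hold.

- **(E1)** The Gram matrix of $\varphi/\sqrt\rho,\xi_1,\dots,\xi_n$ is entrywise within $\theta$ of the identity. Hence its eigenvalues are $1+o(1)$.
- **(E2)** $\|w^0_{j,r}\|\le\sqrt n$, $\langle w^0_{j,r},\xi_i\rangle=o(1)$ and $\langle w^0_{j,r},\varphi\rangle=o(n\rho)$.
- **(E3)** For each $i$, at least $m/3$ filters have $\langle w^0_{y_i,r},\xi_i\rangle\ge\sigma_0/5$. Call them *marked* for $i$.
- **(E4)** Each class has $(\frac12+o(1))n$ samples. For every $t$, the first $t$ pretraining epochs contain at least $nt/600$ *mixed pairs*. These are pairs of oppositely labelled samples in one batch, disjoint within each epoch.

Gaussian and chi-squared tails with a union bound give (E1). They also bound the three quantities in (E2) by $2\sigma_0\sqrt d$, $O(\sigma_0\sqrt{\log(nm/\delta)})$ and $O(\sigma_0\sqrt{\rho\log(m/\delta)})$. These suffice by items 1–3, since $\sigma_0\le\sqrt{n/d}/C$.

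Given data satisfying (E1), the filters of class $y_i$ are marked independently, each with probability at least $\Phi(-1/4)>0.4$. Hoeffding's inequality then gives (E3), and it also gives the class sizes.

For the mixed pairs, expose $\lfloor n/8\rfloor$ disjoint within-batch pairs per epoch, one at a time. At least $n/8$ samples of each class always remain, so each pair is mixed with conditional probability at least $1/32$. By Chernoff's bound, the count fails at time $t$ with probability $e^{-\Omega(nt)}$. Sum over $t$ and use item 2.

All arguments about training below are deterministic on (E1)–(E4).

**Updates.** A visit to sample $i$ has weight $a_i=1$ in pretraining. In unlearning, $a_i=\alpha$ on $\mathcal R$ and $a_i=-(1-\alpha)$ on $\mathcal F$. With $g_i=1/(1+e^{M_i})$, define for a batch $I$

$$G_{j,r}(W)=\sum_{i\in I}a_ig_i\,j\big[\sigma'(\langle w_{j,r},y_i\varphi\rangle)\varphi+\sigma'(\langle w_{j,r},\xi_i\rangle)y_i\xi_i\big].$$

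A step adds $hG(\tilde W)$ to $W$. Here $\tilde W=W$ for SGD, and $\tilde W=W-\tau G(W)/\|G(W)\|_F$ for SAM. Tildes denote values at $\tilde W$. Therefore

$$w_{j,r}=w^0_{j,r}+j\kappa_{j,r}\varphi/\rho+\sum_i\zeta_{j,r,i}\xi_i,\tag{2}$$

where the coefficients start at zero and a visit to $i$ adds

- $\rho ha_i\tilde g_i$ to $\kappa_{j,r}$ if $\langle\tilde w_{j,r},y_i\varphi\rangle\ge0$;
- $jy_iha_i\tilde g_i$ to $\zeta_{j,r,i}$ if $\langle\tilde w_{j,r},\xi_i\rangle\ge0$.

Call $h|a_i|\tilde g_i$ the *mass* of the visit. Every filter is active on $\varphi$ or on $-\varphi$. So in pretraining,

$$\text{a mixed pair }\{i,k\}\text{ raises every }\kappa_{j,r}\text{ by at least }\rho h\min(\tilde g_i,\tilde g_k).\tag{3}$$

Suppose $|\kappa_{j,r}|=O_K(1)$ and $\|\zeta_{j,r}\|_1=O_K(nL)$ for some $1\le L\le\log T^*$. Then (1), (E1) and (E2) give

$$\begin{gathered}\langle w_{j,r},\xi_i\rangle=\zeta_{j,r,i}+o(1),\qquad \langle w_{j,r},j\varphi\rangle=\kappa_{j,r}+o(n\rho L),\\ \|w_{j,r}\|\le\sqrt n+|\kappa_{j,r}|/\sqrt\rho+2\|\zeta_{j,r}\|_2.\end{gathered}\tag{4}$$

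**Ascent.** A forget sample is visited at most $2T_2|\mathcal R|/|\mathcal F|$ times in unlearning. Since $\alpha\ge\beta$, its total absolute weight is at most $2T_2$. All forget visits together have absolute weight

$$(1-\alpha)|\mathcal R|T_2\le(1-\beta)\beta nT_2\le nT_2/4.\tag{5}$$

Let $Q_i$ be the mass that sample $i$ has received in unlearning. As $\tilde g_i\le1$,

$$\sum_{i\in\mathcal F}Q_i^2\le2hT_2\cdot(1-\alpha)nhT_2=2n\nu^2.\tag{6}$$

### C.1 Proof to Lemma 3.1

Let $z=(P-1)\xi\sim\mathcal N(0,s^2I)$.

**Lower bound.** Since $\sigma(t)-\sigma(-t)=t$, we have $\psi(u)-\psi(-u)=\langle v,u\rangle$. So the margins of the two samples with label and noise $(+1,z)$ and $(-1,-z)$ sum to $\langle v,\varphi+z\rangle$. When this sum is nonpositive, one of the two is an error. Hence

$$2\mathcal L^{\rm test}\ge\mathbb P(\langle v,\varphi+z\rangle\le0).$$

This is the stated bound. For $v=0$ it gives $\mathcal L^{\rm test}\ge1/2$.

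**Upper bound.** Fix $y$. If $\gamma>0$, then $yf\ge\gamma-X$, where $X=\frac1m\sum_r\sigma(\langle w_{-y,r},z\rangle)$. For $t>0$, Jensen's inequality and $e^{t\sigma(u)}\le1+e^{tu}$ give $\mathbb Ee^{tX}\le2e^{t^2s^2\omega^2/2}$. Apply Markov's inequality with $t=\gamma/(s\omega)^2$. ∎

### C.2 Proof to Theorem 3.2

Put $L=\log H$.

**Pretraining.** Assumption 2.2(a) and item 4 give $h=o(1)$ and $n\theta h=o(\sigma_0)$. For full batches, read $(h,T_1)$ as $(hB/n,\,nT_1/B)$ during this stage and count each step as an epoch. This preserves $H$, and item 5 gives $h=o(1)$.

Let $N_i$ be the number of visits to $i$ so far and $A_i$ their total mass. Put $Z_i=\frac1m\sum_r\zeta_{y_i,r,i}\le A_i$. We show by induction on steps that the filters marked for $i$ are active on $\xi_i$ at every visit to $i$, and that

$$A_i\le3Z_i,\qquad 1+hN_i/9\le e^{Z_i}\le1+4hN_i.\tag{7}$$

Assume this before some step. Then every $A_k\le3\log(1+4H)\le4L$, so $\|\zeta_{j,r}\|_1\le4nL$ and $0\le\kappa_{j,r}\le4n\rho L=o(1)$. Since $\zeta_{y_i,r,i}\ge0\ge\zeta_{-y_i,r,i}$, (4) gives $M_i=Z_i+o(1)$. Hence

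$$e^{-Z_i}/3\le g_i\le2e^{-Z_i}.\tag{8}$$

A filter marked for $i$ has $\zeta_{y_i,r,i}=A_i$. By (E1),

$$\langle w_{y_i,r},\xi_i\rangle\ge\sigma_0/5+A_i-2\theta\sum_kA_k .$$

The right side is positive in both possible cases:

- If $N_i=0$, we are in the first epoch, and $2\theta\sum_kA_k\le2n\theta h=o(\sigma_0)$. For full batches the sum is zero.
- If $N_i\ge1$, then every $N_k\le2N_i$. So $A_k\le3\log(1+8hN_i)\le216\log(1+hN_i/9)\le216A_i$, and $2\theta\sum_kA_k=o(A_i)$.

A visit to $i$ thus raises $Z_i$ by some $\Delta\in[hg_i/3,hg_i]$. By (8) and $\Delta\le e^\Delta-1\le2\Delta$, it raises $e^{Z_i}$ by between $h/9$ and $4h$. This closes the induction.

In epoch $t$, (7) and (8) give $g_i\ge1/(3(1+4ht))$. This bound decreases in $t$. So (3), (E4) and summation by parts show that pretraining ends with

$$\kappa_{j,r}\ge\frac{n\rho}{1800}\sum_{t=1}^{T_1}\frac h{1+4ht}=\Omega(n\rho L).\tag{9}$$

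**Unlearning.** Freeze $Z_i$ at its final pretraining value, so that $e^{Z_i}\ge H/9$. If the hypothesis in force is $T_2\le cT_1$, put $q=300c\le1$. Otherwise put $q=\sqrt2\,\nu$. We claim that at all times

$$Q_i\le18\ \ (i\in\mathcal R),\qquad \sum_{i\in\mathcal F}Q_i^2\le nq^2,\tag{10}$$

and that in the first case $Q_i\le q$ for each $i\in\mathcal F$.

While this holds, the total mass is $O_K(nL)$, so (4) applies and $\kappa_{j,r}=o(1)$. The noise coefficients of a retain sample move only in the direction that raises its margin. Those of a forget sample have each moved by at most $Q_i$. Therefore

$$e^{-M_i}\le18/H\ \ (i\in\mathcal R),\qquad e^{-M_i}\le18e^{2Q_i}/H\ \ (i\in\mathcal F).\tag{11}$$

Now use $g_i\le e^{-M_i}$. After the next step, a retain sample still has $Q_i\le18hT_2/H\le18$. In the first case, a forget sample has $Q_i\le2hT_2\cdot18e^2/H\le q$. In the second case, (6) gives the bound on $\mathcal F$. This proves the claim, and (11) gives $\mathcal L(W,\mathcal R)\le18/H$.

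**Upper bound.** Under the hypothesis of part 2, $q\le300c$. Ascent lowers $\kappa_{j,r}$ by at most $\rho\sum_{\mathcal F}Q_i\le n\rho q$. For small $c$, (9) and (4) therefore give $\gamma=\Omega(n\rho L)$.

Also $\|\zeta_{j,r}\|_2=O(\sqrt nL)$ and $|\kappa_{j,r}|=O(n\rho L)$, so $\omega=O(\sqrt nL)$. Hence $\gamma^2/(s\omega)^2=\Omega(\Lambda)$.

**Lower bound.** Ascent cannot raise $\kappa_{j,r}$, so $\langle v,\varphi\rangle\le O(n\rho L)$. For $i\in\mathcal R$, (4) gives $y_i\langle v,\xi_i\rangle\ge Z_i-o(1)\ge L/2$. Sum over $\mathcal R$ and use $\|\sum_{\mathcal R}y_i\xi_i\|\le2\sqrt n$ to obtain $\|v\|\ge\sqrt nL/8$. Hence $\langle v,\varphi\rangle/(s\|v\|)\le O(\sqrt\Lambda)$.

For a small enough absolute $c$, Lemma 3.1 now gives both bounds. ∎

### C.3 Proof to Theorem 3.3

Each epoch has total absolute weight at most $n$, so $|\kappa_{j,r}|\le2H'\le2K$ at all times. Call a visit *heavy* if $|a_i|\ge1/K$, and *light* otherwise. Only ascent visits can be light. If they are, then $\nu\le K$, and by (6) their total mass is $O_K(n)$.

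**Noise stays small.** We show by induction that $\zeta_{j,r,i}=o(1)$ for every sample that has had only heavy visits.

Assume that these coefficients have been at most 1 in absolute value so far. Together with (6), this gives $\|\zeta_{j,r}\|_2=O_K(\sqrt n)$, so (4) applies with $L=1$. At a heavy visit to $i$ we then have $M_i\le2K+2$, so $g_i$ is bounded below in terms of $K$.

Write $\tilde W=W-\lambda G(W)$. By (E1), $\|G_{j,r}\|\le B\sqrt\rho+2\sqrt B\le3\sqrt B$. Thus $\lambda\ge\sqrt m/(5K)$, where for $G=0$ we choose any such $\lambda$. Since $m$ is large in terms of $K$, we get $\lambda|a_i|g_i\ge3$.

The vector $\tilde w_{j,r}-w_{j,r}$ has norm at most $\tau$. It is a combination of at most $2B+1$ of the vectors in (E1), so its coefficients have $\ell_1$ norm $O(\tau\sqrt B)$. Assumption 2.2(b) gives $\tau\sqrt B\,\theta=o(1)$ and $\tau\sqrt\rho=o(1)$. With $u=\langle w_{j,r},\xi_i\rangle$, it follows that

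$$\tilde u=u-\lambda g_i\,a_ijy_i\,\mathbf 1[u\ge0]+o(1),\qquad \langle\tilde w_{j,r},j\varphi\rangle=\kappa_{j,r}+o(1).\tag{12}$$

The coefficient $\zeta_{j,r,i}=u+o(1)$ moves only if $\tilde u\ge0$, and then by at most $h$. There are two cases:

- If $a_ijy_i>0$, it can only rise. Here $u\ge0$ forces $\tilde u\le1-3+o(1)<0$. So it rises only from a value at most $o(1)$.
- If $a_ijy_i<0$, it can only fall. Here $\tilde u\ge0$ forces $u\ge-o(1)$. So it falls only from a value at least $-o(1)$.

Thus $|\zeta_{j,r,i}|\le o(1)+h=o(1)$, with no accumulation over time. This closes the induction.

Put $\bar\kappa_y=\frac1m\sum_r\kappa_{y,r}$. Filters in the first case have $\sigma(\tilde u)=o(1)$. They are the filters of class $y_i$ when $a_i>0$, and those of class $-y_i$ when $a_i<0$. So, while all $\kappa_{j,r}\ge0$, heavy visits satisfy

$$\tilde M_i\le\bar\kappa_{y_i}+o(1)\ \ (a_i>0),\qquad \tilde M_i\ge\bar\kappa_{y_i}-o(1)\ \ (a_i<0).\tag{13}$$

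**Signal grows.** During the first $t_0=\lceil1/(n\rho h)\rceil$ epochs, $0\le\kappa_{j,r}\le1+o(1)$. So $\tilde g_i\ge1/9$ by (13). By (3) and (E4), every $\kappa_{j,r}\ge1/5400$ at time $t_0$.

As long as this lower bound persists, (12) shows that a perturbed filter of class $j$ is active on $y_i\varphi$ exactly when $y_i=j$. All the coefficients $\kappa_{y,r}$ of one class then receive the same increment

$$\rho h\sum_{i\in I:\,y_i=y}a_i\tilde g_i=o(1).$$

The lower bound therefore persists while both $\bar\kappa_y$ stay at or above their values at $t_0$. This is automatic in pretraining.

Let $\Gamma(x)=x+e^x$, so that $\Gamma'(x)=1+e^x$. By (13) and the mean value theorem, a heavy visit of class $y$ contributes at least $\rho h(a_i-o(1)|a_i|)$ to $\Gamma(\bar\kappa_y)$. All light visits together cost $O_K(n\rho)=o(1)$.

By (E4), pretraining after $t_0$ gains at least $(H'-1)/2-o(1)$. By (5), ascent loses at most $H'/4+o(1)$. So after every unlearning step, $\Gamma(\bar\kappa_y)$ exceeds its value at $t_0$ by at least

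$$\frac{H'-1}2-\frac{H'}4-o(1)\ge\frac{H'}5 .$$

By induction, the lower bound on $\kappa_{j,r}$ persists to the end. Since $\Gamma(x)\le2e^x$, we conclude that $\bar\kappa_y\ge\log(H'/10)$.

**Loss and error.** For $i\in\mathcal R$, (4) gives $M_i=\bar\kappa_{y_i}+o(1)$. Hence $\mathcal L(W,\mathcal R)\le11/H'$.

Again by (4), $\omega\le3H'/\sqrt\rho$ and $y\psi(y\varphi)=\bar\kappa_y+o(1)\ge1$. The upper bound in App. C.1 uses $\gamma$ only through the inequality $y\psi(y\varphi)\ge\gamma$. It therefore applies with 1 in place of $\gamma$, and gives $\mathcal L^{\rm test}\le2\exp(-\rho d/(18H'^2))$. Finally, $\rho d=\|\varphi\|^2/s^2$. ∎

**Remark C.1** (A given pretrained model). Tang & Khanna take from Chen et al. that SAM pretraining yields $\kappa=\Theta(1)$ and $\zeta=O(1)$. Suppose we grant this, in the form $1/K\le\kappa_{j,r}\le K$ and $|\zeta_{j,r,i}|\le K$ in (2). If $hT_2\le K$, then every $Q_i\le2K$, and (4) gives $\gamma\ge1/(2K)$ and $\omega\le2K/\sqrt\rho$. The test error is then at most $2\exp(-\|\varphi\|^2/(32K^4s^2))$, for every $\tau$ and without Assumption 2.2.

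### C.4 Proof to Corollary 3.3.1

**SGD.** Apply Theorem 3.2 with $K=1$, noting that $1-\beta\le(c/H)^2$ implies $\nu\le c$. The training loss is at most $18/H\le\epsilon$.

Since $s\le P\sigma_p\le2s$, the weak-signal condition gives $\Lambda\le16C_3^4$, and the strong-signal condition gives $\Lambda\ge C_1^4$. Take $C_3=\sqrt c/4$ and $C_1^4=\log(2/\epsilon)/c$, and use $\frac12\Phi(-1/4)>0.2$. For the last assertion take $K=H\ge\nu$.

**SAM.** Here $30/\epsilon\le H'\le31/\epsilon$, and either hypothesis gives $\nu\le1$. Apply Theorem 3.3 with a $K\ge31/\epsilon$ that also covers the constants in $\tau$. The training loss is at most $11/H'\le\epsilon$. By item 3, the test error is at most $\epsilon$ for large $C$. For the last assertion, also take $K\ge1/(1-\alpha)$. ∎
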